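\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}

\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\Obs}{\operatorname{Obs}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\up}{\mathrm{up}}

\begin{document}

\title{Span and Depth: When Opacity Is Decidable for a Modular Class of Timed Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Opacity is undecidable for timed automata (TA), and the known characterization of the decidable subclasses refers to another decision problem, language inclusion. This paper gives a criterion in terms of the automata themselves. We measure how many observable events a single clock constraint can span, and how often a constraint can be relayed through hidden events. A TA is \emph{tame} if each measure is bounded for lower bounds or for upper bounds, not necessarily for the same kind. Tameness is decidable. We prove that current-location opacity over finite dense-time runs is decidable when the non-secret behavior is given by a tame TA and the secret behavior by an arbitrary TA. In this case, an intruder with a computable number of restartable digital timers finds a violation whenever an intruder with exact timestamps does. Conversely, consider any class that contains the finite automata and is closed under union, product, renaming, and an instantiation operation that adds finite control and untimed padding, deletes constraints and changes constants. If one member of the class is not tame, the problem is undecidable for that class. The decidable side includes integer-reset and real-time automata, as well as new classes that combine lower bounds, upper bounds and hidden resets on any number of clocks.
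\end{abstract}

\section{Introduction}

A system is opaque if an intruder who sees part of its behavior can never be sure that a secret behavior has occurred \cite{survey}. For timed automata (TA) \cite{ad94}, the intruder also sees timestamps, and Cassez \cite{cassez} proved that opacity is then undecidable. Later work has recovered decidability by restricting either the system or the intruder.

On the side of the system, opacity is decidable for real-time automata \cite{wang}, for discrete-time automata \cite{an,bright}, for observable event-recording automata and one-clock automata without hidden events \cite{bright}, and for TA with integer resets (IRTA) \cite{deng,irta}. An \emph{et al.} \cite{an} gave one necessary and one sufficient condition for a subclass to have decidable opacity, and left a complete characterization open. Deng, Qiu and Yang \cite{deng} showed that opacity for a subclass is inter-reducible with language inclusion for the same subclass with silent transitions. This identifies the problem to be solved, but it does not say which features of an automaton make that problem decidable.

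On the side of the intruder, Deng \emph{et al.} \cite{deng} proved decidability for all TA when timestamps are rounded to integers. Andr\'e \emph{et al.} studied control against such an intruder \cite{buffered}, as well as intruders with a bounded number of observations \cite{bright}. A system that resists these intruders may still reveal its secret to an exact one.

In this paper, we give a structural answer to the question of An \emph{et al.} for all classes with certain closure properties, which we call \emph{modular}. The class restricts the non-secret behavior, and the secret behavior may be given by any TA.

A TA can relate two distant observable events in two ways. A single clock constraint may \emph{span} many observable events, or many constraints may be joined at hidden events into a chain of large \emph{depth}. Either mechanism can carry a lower bound or an upper bound. We call an automaton \emph{tame} if neither mechanism is unbounded for both kinds of bound. We prove the following.
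\begin{itemize}
\item Tameness is decidable, and opacity is decidable whenever the non-secret behavior is tame. No closure assumption is needed here.
\item For tame automata, exact timestamps can be replaced by a computable number of restartable digital timers without changing the answer. Thus the two directions of research meet.
\item A modular class with a single member that is not tame has an undecidable opacity problem.
\end{itemize}
The two mechanisms may carry \emph{opposite} bounds. For example, deadlines measured from nondeterministically chosen observable events can be combined with minimum delays relayed through hidden events (Corollary~\ref{cor:mixed}). Equality tests between observable events can be used freely. Consequently, inclusion in a TA without hidden events is decidable, for any number of clocks, if that TA uses only $=,\geq,>$ or only $=,\leq,<$ (Corollary~\ref{cor:ops}). The standard example of a TA that cannot be complemented, which accepts when two events are exactly one time unit apart \cite{ad94}, is tame. Our method therefore does not use determinization.

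The closest earlier results concern language inclusion. Ouaknine and Worrell \cite{openclosed} classified it for open and closed TA, using digitization \cite{hmp}. Our retiming lemma plays the role of digitization, but it rounds relative to the current clocks of a run and may change its direction of rounding during the run. Krishna \emph{et al.} \cite{unilateral} obtained decidability for very weak alternating TA with one-sided constraints by bounding the size of their configurations. Baier \emph{et al.} \cite{bbbb} gave a general sufficient condition for determinizability.

We also borrow several ideas. Runs are viewed as graphs of timing constraints, as in \cite{agk}. Observers with finitely many clocks are used in \cite{bcd}. Our reduction lets an automaton guess an error in an encoded computation \cite{ad94}, matches events without exact equality \cite{hr}, and carries a clock phase along silent resets \cite{oneclock}.

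The characterization does not cover classes that are not modular. These include one-clock automata \cite{ow04}, observable event-recording automata \cite{bright} and time-bounded automata \cite{orw}, whose decidability has other causes.

Section II fixes the notation. Section III defines tameness and states the characterization. Section IV presents the verification algorithm, Section V proves undecidability, and Section VI concludes.

\section{Preliminaries}

We write $[m:n]$ for $\{m,\ldots,n\}$. For $d\in\mathbb{R}$, let
\[
\cl{d}=\lfloor d\rfloor+\lceil d\rceil .
\]
Thus $\cl d=2d$ if $d$ is an integer, and $\cl d=2\lfloor d\rfloor+1$ otherwise. This function is non-decreasing, and $\cl{-d}=-\cl d$. For $k\in\mathbb Z$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$, we have $\cl{d+k}=\cl d+2k$, and $d\bowtie k$ holds if and only if $\cl d\bowtie 2k$.

\begin{definition}
A \emph{timed automaton} is a tuple $\cA=(\Sigma,L,L_0,L_f,\mathcal C,\Delta)$ of finite sets: events, locations, initial locations, accepting locations, clocks and transitions. A transition $(l,\sigma,\phi,r,l')$ carries an event $\sigma$, a set $r\subseteq\mathcal C$ of clocks to be reset, and a guard $\phi$. A guard is a conjunction of \emph{atoms} $x\bowtie c$ with $x\in\mathcal C$ and $c\in\mathbb N$. The events of a given set $\Sigma_o\subseteq\Sigma$ are \emph{observable}, and the others are \emph{hidden}.
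\end{definition}

A \emph{path} is a sequence $\pi=e_1\cdots e_n$ of consecutive transitions from an initial to an accepting location, whether or not its guards can be satisfied. Its \emph{positions} are $0,\ldots,n$. Position $v$ is \emph{visible} if $v=0$ or the event of $e_v$ is observable, and \emph{hidden} otherwise.

Let $x\bowtie c$ be an atom of $e_v$. Let $r$ be the last position before $v$ at which $x$ is reset, with $r=0$ if there is none. The atom gives the \emph{constraint}
\begin{equation}\label{eq:constraint}
\tau_v-\tau_r\bowtie c ,
\end{equation}
with \emph{reset} $r$ and \emph{test} $v$. A \emph{run} along $\pi$ is a sequence of reals $0=\tau_0\le\tau_1\le\cdots\le\tau_n$ satisfying all constraints of $\pi$. Its \emph{observation} is the sequence of its observable events with their timestamps. Let $\Obs(\cA)$ be the set of observations of runs of $\cA$. Erasing the timestamps from $\Obs(\cA)$ gives a regular language, which is recognized by the region automaton with hidden events replaced by $\epsilon$ \cite{ad94}.

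The \emph{union} of two TA is their disjoint union. Their \emph{product} uses disjoint sets of clocks, synchronizes observable events and interleaves hidden ones. These operations give the union and the intersection of the sets of observations. A \emph{renaming} applies a map, not necessarily injective, to the observable events.

\begin{definition}
Let $L_s$ and $L_{ns}$ be sets of secret and non-secret locations of a TA $\cA$. Let $\cS$ and $\cN$ be the copies of $\cA$ with accepting sets $L_s$ and $L_{ns}$. Then $\cA$ satisfies \emph{current-location timed opacity} (CLTO) \cite{an,deng} if
\begin{equation}\label{eq:clto}
\Obs(\cS)\subseteq\Obs(\cN).
\end{equation}
\end{definition}

Conversely, for any two TA $\cS$ and $\cN$, inclusion (\ref{eq:clto}) is CLTO for their union \cite{deng}. We therefore take the input of the problem to be a pair $(\cS,\cN)$. For a class $\mathbb X$ of TA, $\mathrm{CLTO}(\mathbb X)$ is the problem of deciding (\ref{eq:clto}), given an arbitrary TA $\cS$ and a TA $\cN\in\mathbb X$.

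\section{A Structural Characterization of Decidable Timed Opacity}

In this section, we define the two measures, state the characterization and derive some consequences.

\subsection{Links, Chains and Tame Automata}

Consider the largest set $I$ of clocks such that every transition resetting a clock of $I$ has an atom $z=k$ with $z\in I$. Its members are the \emph{integer clocks}. By induction along a run, they are reset only at integer times. An IRTA is a TA all of whose clocks are integer clocks.

Constraint (\ref{eq:constraint}) \emph{passes over} the positions strictly between $r$ and $v$. Its \emph{span} is the number of visible positions that it passes over. It is \emph{exempt} if its clock is an integer clock, or if it is an equality and both $r$ and $v$ are visible.

\begin{definition}\label{def:graph}
The \emph{graph} of a path has the positions as vertices and the following weighted arcs.
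\begin{itemize}
\item For each $v\ge1$, an \emph{order arc} $v\to v-1$ of weight $0$.
\item For each non-exempt constraint (\ref{eq:constraint}) with ${\bowtie}\in\{<,\le,=\}$, an \emph{upper link} $r\to v$ of weight $c$.
\item For each non-exempt constraint (\ref{eq:constraint}) with ${\bowtie}\in\{>,\ge,=\}$, a \emph{lower link} $v\to r$ of weight $-c$.
\end{itemize}
A \emph{chain} is a nonempty simple directed path in this graph whose inner vertices are hidden. It is \emph{upper} if it ends at a later position than it starts, and \emph{lower} otherwise.

A set of \emph{stations} of a chain is a set of visible positions strictly between its ends such that no link of the chain passes over two of them. The \emph{depth} of the chain is the largest size of such a set.
\end{definition}

An arc $u\to v$ of weight $w$ stands for the inequality $\tau_v-\tau_u\le w$, or its strict version. Summing along an upper (lower) chain gives an upper (lower) bound on the time between its ends. A chain may contain links of both kinds. Since it cannot visit a visible position between its ends, it must jump over that position in its own direction:
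\begin{itemize}
\item[($*$)] Every visible position strictly between the ends of an upper (lower) chain is passed over by an upper (lower) link of that chain.
\end{itemize}

\begin{definition}\label{def:tame}
Let $D\ge1$. A TA is \emph{$D$-tame} if the following hold, where links and chains range over all of its paths.
\begin{itemize}
\item[(T1)] All upper links have span at most $D$, or all lower links do.
\item[(T2)] All upper chains have depth at most $D$, or all lower chains do.
\end{itemize}
It is \emph{tame} if it is $D$-tame for some $D$.
\end{definition}

An IRTA has no links. In a real-time automaton, whose only clock is reset on every transition, all links have span $0$. By ($*$), both are $1$-tame.

\begin{example}\label{ex:tame}
Let $a,b,c$ be observable, let $u$ be hidden, and let $l_0$ be initial and accepting. Consider the transitions
\begin{gather*}
(l_0,a,\mathit{true},\{y\},l_0),\quad (l_0,a,\mathit{true},\{x,y\},l_0),\\
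(l_0,u,y\ge1,\{y\},l_1),\quad (l_1,b,\mathit{true},\emptyset,l_0),\\
(l_0,c,x\le2,\{y\},l_0).
\end{gather*}
The upper links have unbounded span, but each starts at a visible position, so upper chains have depth at most $1$. The lower links have span at most $1$, but along $(ub)^n$ they form chains of unbounded depth. The automaton is $1$-tame. Replacing $x\le2$ by $1\le x\le2$ violates (T1) for every $D$. Replacing $y\ge1$ by $1\le y\le2$ violates (T2) for every $D$.
\end{example}

\begin{proposition}\label{prop:effective}
It is decidable whether a TA is tame. If it is, one can compute a number $D$ for which it is $D$-tame.
\end{proposition}
\begin{IEEEproof}
Write a path as a word of transitions, with an extra first letter for position $0$. An \emph{annotated path} also marks the two ends of a chain, the order arcs and atoms that the chain uses, the direction in which it uses them, and a set of stations. The reset of a constraint is first-order definable from its test. Hence correctness of an annotation, for a chain of a given direction, is expressible in monadic second-order logic. The annotated paths therefore form an effectively regular language \cite{thomas}.

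Take a trimmed finite automaton for this language. The depth is unbounded if and only if some cycle reads a station. Otherwise it is at most the number of states. Spans are treated in the same way, by marking one link and the visible positions that it passes over.
\end{IEEEproof}

\subsection{A Necessary and Sufficient Condition}

Given a TA $\cB$, its \emph{padding} $\cB^\circ$ is obtained as follows. Delete the integer clocks and their atoms. Add two locations, which become the only initial and the only accepting location, and put a loop on each. Connect the first to the old initial locations, and connect the old accepting locations to the second. All new transitions are observable, have no guard, and reset all clocks. Thus $\cB^\circ$ runs the remaining part of $\cB$ between an untimed prefix and an untimed suffix.

A TA is an \emph{instance} of $\cB^\circ$ if it has the same clocks, and its locations and transitions can be mapped to those of $\cB^\circ$ so that:
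\begin{itemize}
\item sources, targets, initial locations, accepting locations, resets and observability are preserved;
\item each guard arises from the guard of its image by deleting atoms and changing constants.
\end{itemize}
Event names are arbitrary. In other words, a finite control chooses which paths to allow, which atoms to check and which constants to use.

\begin{definition}
A class $\mathbb X$ of TA is \emph{modular} if it contains all TA without clocks, is closed under union, product and renaming, and contains every instance of $\cB^\circ$ for every $\cB\in\mathbb X$.
\end{definition}

IRTA form a modular class. So do the TA that use a given set of comparison operators, with or without hidden events, and the TA whose constraints have span at most a given number.

A \emph{window automaton} is a TA without hidden events whose constraints have bounded span.

\begin{theorem}\label{th:main}
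CLTO is decidable for all pairs $(\cS,\cN)$ in which $\cN$ is tame. For a modular class $\mathbb X$, the problem $\mathrm{CLTO}(\mathbb X)$ is decidable if and only if every member of $\mathbb X$ is tame. If $\mathbb X$ also contains the window automata, the same equivalence holds for the problem in which both $\cS$ and $\cN$ belong to $\mathbb X$.
\end{theorem}
\begin{IEEEproof}
Combine Theorem~\ref{th:alg} in Section IV with Theorem~\ref{th:undec} in Section V.
\end{IEEEproof}

\begin{corollary}\label{cor:ops}
Let $\Theta\subseteq\{<,\le,=,\ge,>\}$. Let $\cS$ be arbitrary, and let $\cN$ use only operators from $\Theta$.
\begin{enumerate}
\item If $\cN$ has no hidden events, CLTO is decidable if and only if $\Theta\subseteq\{<,\le,=\}$ or $\Theta\subseteq\{=,\ge,>\}$.
\item If $\cN$ may have hidden events, CLTO is decidable if and only if $\Theta\subseteq\{<,\le\}$ or $\Theta\subseteq\{\ge,>\}$.
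\end{enumerate}
\end{corollary}
\begin{IEEEproof}
These classes are modular. Without hidden events, all equalities are exempt. Hence in each listed case there are no links of one kind, and $\cN$ is $1$-tame by ($*$).

In every other case, take an automaton that resets a clock on an unguarded transition, loops on an observable event, and then tests the clock from both sides. The test uses either two inequalities or an equality on a hidden transition. This automaton violates (T1) for every $D$.
\end{IEEEproof}

Call a clock \emph{local} if every observable transition resets it, and \emph{visible} if only observable transitions reset it. Call it \emph{short} if, for any two observable transitions on a path, it is reset on one of them or between them.

\begin{corollary}\label{cor:mixed}
Let $\cS$ be arbitrary. CLTO is decidable if each clock of $\cN$ is
\begin{itemize}
\item an integer clock or a local clock, with arbitrary atoms, or
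\item a visible clock compared only by $<$ and $\le$, or
\item a short clock compared only by $>$ and $\ge$.
\end{itemize}
The same holds with the operators of the last two items exchanged. In contrast, CLTO is undecidable if $\cN$ is only required to have constraints of span at most $1$.
\end{corollary}
\begin{IEEEproof}
Lower links have span at most $1$. An upper link of positive span belongs to a visible clock. It starts at a visible position, so it can only be the first arc of a chain. By ($*$), upper chains have depth at most $1$. After exchanging the operators, a lower link of positive span can only be the last arc of a chain, and the same argument applies.

The last class is modular. It contains the automaton of Example~\ref{ex:tame} with $x$ deleted and with the guard $1\le y\le2$, which is not tame.
\end{IEEEproof}

\section{CLTO Verification for Tame Automata}

In this section, we replace the exact intruder by one who owns $K$ digital timers. A timer shows only whether its value is $0$, strictly between $0$ and $1$, or $1$. The intruder reads the timers at each observable event and at any other moments of its choice, and may restart some of them after each reading.

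\begin{definition}\label{def:timers}
Given a TA $\cB$, the TA $\cB^K$ has additional clocks $z_1,\ldots,z_K$. For $u\in\{0,1,2\}^K$, let $g_u$ be the guard stating that $\cl{z_k}=u_k$ for all $k$. Hidden transitions are unchanged. The observable transitions of $\cB^K$ are, for all $u$ and all $\rho\subseteq\{z_1,\ldots,z_K\}$:
\begin{itemize}
\item $(l,(\sigma,u,\rho),\phi\wedge g_u,r\cup\rho,l')$ for each observable transition $(l,\sigma,\phi,r,l')$ of $\cB$;
\item the \emph{probe} $(l,(\checkmark,u,\rho),g_u,\rho,l)$ for each location $l$.
\end{itemize}
Let $\Tr_K(\cB)$ be the regular language obtained by erasing the timestamps from $\Obs(\cB^K)$.
\end{definition}

Let $\cN$ be $D$-tame, and let $M$ be its largest constant, or $0$ if it has none. Let $\mathcal C_{\cS}$ be the set of clocks of $\cS$. Put
\begin{equation}\label{eq:K}
\begin{gathered}
U=D(M+3)+2,\qquad W=6DU,\\
K=3(|\mathcal C_{\cS}|+W+2).
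\end{gathered}
\end{equation}

\begin{algorithm}[h]
\caption{Verification of CLTO for Tame Automata}
\label{alg:main}
\textbf{Input}: A TA $\cS$ and a tame TA $\cN$.

\textbf{Output}: ``YES'' if $\Obs(\cS)\subseteq\Obs(\cN)$; ``NO'' otherwise.
\begin{algorithmic}[1]
\STATE Compute $D$ by Proposition~\ref{prop:effective} and $K$ by (\ref{eq:K}).
\STATE Build $\cS^K$ and $\cN^K$ by Definition~\ref{def:timers}.
\STATE From their region automata, obtain finite automata for $\Tr_K(\cS)$ and $\Tr_K(\cN)$.
\IF{$\Tr_K(\cS)\subseteq\Tr_K(\cN)$}
\RETURN ``YES''.
\ENDIF
\RETURN ``NO''.
\end{algorithmic}
\end{algorithm}

The correctness proof moves the timestamps of a secret run until $K$ timers suffice to describe it, without giving it a new non-secret explanation. Moving events earlier does not help $\cN$ to meet lower bounds, and moving them later does not help it to meet upper bounds.

These two requirements seem to conflict. However, a link of large span matters only where events are dense, whereas a deep chain of short links matters only where they are sparse. The integer parts of the timestamps therefore determine a safe direction at each moment. Lemma~\ref{lem:transfer} makes this precise, and Lemma~\ref{lem:retime} constructs the new timestamps.

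\subsection{Transferring a Non-Secret Run}

\begin{lemma}\label{lem:transfer}
Let $\cN$ be $D$-tame. Let $\omega=(\sigma_1,t_1)\cdots(\sigma_N,t_N)$ be a timed word over $\Sigma_o$, and put $t_0=0$. There are sets $E^{\lo}$ and $E^{\up}$ of intervals $[i:j]\subseteq[0:N]$ with the following properties.
\begin{enumerate}
\item Each set contains all singletons and is closed under taking nonempty subintervals. An interval belonging to both has at most $W$ elements.
\item Suppose that $(\sigma_1,s_1)\cdots(\sigma_N,s_N)\in\Obs(\cN)$, put $s_0=0$, and suppose that for all $i<j$:
\begin{enumerate}
\item $\cl{s_j}=\cl{t_j}$;
\item if $s_j-s_i\in\mathbb Z$, then $s_j-s_i=t_j-t_i$;
\item if $[i:j]\in E^{\lo}$, then $\cl{s_j-s_i}\le\cl{t_j-t_i}$;
\item if $[i:j]\in E^{\up}$, then $\cl{s_j-s_i}\ge\cl{t_j-t_i}$.
\end{enumerate}
Then $\omega\in\Obs(\cN)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
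Call $[i:j]$ \emph{sparse} if no value occurs more than $6D$ times in $\lfloor t_i\rfloor,\ldots,\lfloor t_j\rfloor$. Call it \emph{near} if at most $U$ different values occur there. Let $E^{\up}$ consist of the intervals that satisfy both of the following:
\begin{itemize}
\item they are sparse, if all upper links have span at most $D$;
\item they are near, if all upper chains have depth at most $D$.
\end{itemize}
Define $E^{\lo}$ in the same way from lower links and chains. By (T1) and (T2), an interval in both sets is sparse and near, so it has at most $6DU=W$ elements. The rest of 1) is immediate.

For 2), let $\tau'$ be a run of $\cN$ along a path $\pi$, with visible positions $p_0<\cdots<p_N$ and $\tau'_{p_i}=s_i$. We construct a run $\tau$ along $\pi$ with $\tau_{p_i}=t_i$.

\emph{Step 1: fixed positions.}
Call $v$ \emph{fixed} if $\tau'_v=s_i$ for some $i$, or if $\tau'_v$ is an integer. Put $\tau_v=t_i$ in the first case and $\tau_v=\tau'_v$ in the second. This is well defined by (b). By (a), every fixed $v$ satisfies $\cl{\tau_v}=\cl{\tau'_v}$, and hence $|\tau_v-\tau'_v|<1$.

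Consider the system consisting of all constraints of $\pi$, including the exempt ones, and all order inequalities. Split each equality into two inequalities. Make an order inequality strict whenever it is strict in $\tau'$. Then delete the lower bounds with constant $0$, which now follow from the order inequalities. Represent the system by weighted arcs as in Definition~\ref{def:graph}. It is satisfied by $\tau'$.

Eliminate the non-fixed variables by the Fourier--Motzkin method. Every resulting inequality is the sum along a walk whose inner vertices are not fixed. Closed walks give true inequalities, because the system has a solution. For the same reason, removing a closed subwalk cannot weaken an inequality. It therefore suffices to consider a simple directed path $\gamma$ from a fixed $a$ to a fixed $b\ne a$, with no fixed inner vertex, and to check its inequality
\begin{equation}\label{eq:derived}
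\tau_b-\tau_a\prec w .
\end{equation}
Here $w\in\mathbb Z$ is the weight of $\gamma$, and $\prec$ is $<$ or $\le$. Since $\tau'$ satisfies this inequality, it is enough to have
\begin{equation}\label{eq:class}
\cl{\tau_b-\tau_a}\le\cl{\tau'_b-\tau'_a}.
\end{equation}

\emph{Step 2: the easy cases.}
If one of $\tau'_a$, $\tau'_b$ and $\tau'_b-\tau'_a$ is an integer, then (\ref{eq:class}) holds with equality, by (a) or (b). Assume that none of them is.

Then $\gamma$ uses no exempt constraint. Indeed, the reset of an integer clock occurs at an integer time, so it is fixed and would be $a$ or $b$. An exempt equality between visible positions has two fixed ends, so it would be all of $\gamma$, and $\tau'_b-\tau'_a$ would be an integer. Hence $\gamma$ is a chain.

The \emph{slack} of an arc $u\to v$ is its weight minus $\tau'_v-\tau'_u$. It is non-negative. If the total slack of $\gamma$ is at least $2$, then (\ref{eq:derived}) holds, since each end moves by less than $1$. Assume that the total slack is less than $2$.

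\emph{Step 3: chains with small slack.}
Let $i$ be the largest index with $s_i=\min(\tau'_a,\tau'_b)$, and let $j$ be the smallest index with $s_j=\max(\tau'_a,\tau'_b)$. Then $i<j$. For $i<k<j$, the position $p_k$ lies strictly between the ends of $\gamma$. By ($*$), it is passed over by a link $\lambda_k$ of $\gamma$ of the same kind as $\gamma$.

The constant of $\lambda_k$ is at least $1$. Lower links with constant $0$ were deleted. An upper link with constant $0$ would have both ends at time $s_k$, so both would be fixed, giving $\tau'_a=\tau'_b$.

Suppose that the links of this kind have span at most $D$, and that $[i:j]$ is not sparse. By (a), there is an interval $[k:k+6D]\subseteq[i:j]$ with $s_{k+6D}-s_k<1$. The links $\lambda_{k+D}$, $\lambda_{k+3D}$ and $\lambda_{k+5D}$ have their ends in
\[
[p_k:p_{k+2D}],\quad[p_{k+2D}:p_{k+4D}],\quad[p_{k+4D}:p_{k+6D}],
\]
respectively. So they are distinct, and their durations in $\tau'$ add up to less than $1$. For lower links with positive constants, this is impossible. For upper links, it gives a total slack greater than $2$. Hence $[i:j]$ is sparse.

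Suppose that the chains of this kind have depth at most $D$, and that $[i:j]$ is not near. Then the numbers $\lfloor s_k\rfloor$ with $i<k<j$ take at least $D(M+3)+1$ values. We can therefore choose $D+1$ of these indices whose timestamps are pairwise more than $M+2$ apart. Every link of $\gamma$ has duration less than $M+2$, because its slack is less than $2$. The chosen indices thus give $D+1$ stations, a contradiction. Hence $[i:j]$ is near.

We conclude that $[i:j]\in E^{\up}$ if $\gamma$ is upper, and $[i:j]\in E^{\lo}$ if $\gamma$ is lower. In the first case $\tau_b-\tau_a=t_j-t_i$, and (d) gives (\ref{eq:class}). In the second case $\tau_b-\tau_a=-(t_j-t_i)$, and (c) gives (\ref{eq:class}).
\end{IEEEproof}

\subsection{Retiming a Secret Run}

A \emph{memory} of size $m$ is a sequence of nonempty sets $V_j\subseteq[0:j-1]$, for $j\in[1:n]$, such that $|V_j|\le m$ and $V_{j+1}\subseteq V_j\cup\{j\}$. Note that $i\in V_j$ implies $i\in V_k$ for all $k\in[i+1:j]$.

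\begin{lemma}\label{lem:retime}
Let $t_0=0,t_1,\ldots,t_n$ be reals, and let $V$ be a memory of size $m$. Let each $j\in[1:n]$ be declared \emph{early} or \emph{late}. There are reals $t'_0=0,t'_1,\ldots,t'_n$ such that, for all $i<j$:
\begin{enumerate}
\item if $i\in V_j$, then $\cl{t'_j-t'_i}=\cl{t_j-t_i}$;
\item if every $k\in[i+1:j]$ with $i\notin V_k$ is early, then $\cl{t'_j-t'_i}\le\cl{t_j-t_i}$, and if every such $k$ is late, then $\cl{t'_j-t'_i}\ge\cl{t_j-t_i}$;
\item if $t'_j-t'_i\in\mathbb Z$, then $t'_j-t'_i=t_j-t_i$.
\end{enumerate}
Moreover, there is a memory $\widehat V$ of size $3m$ such that:
\begin{enumerate}
\setcounter{enumi}{3}
\item if reals $s_0,\ldots,s_n$ satisfy $\cl{s_j-s_i}=\cl{t'_j-t'_i}$ for all $j$ and all $i\in\widehat V_j$, then they satisfy this equality for all $i<j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We define $t'_j$ and prove 1)--3) by induction on $j$. Let $T_j=\bigcup_{i<j}(t'_i+\mathbb Z)$, a discrete subset of $\mathbb R$.

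Suppose that $j$ is early. Let $p=t_a+h$, with $a\in V_j$ and $h\in\mathbb Z$, be the largest point of $\bigcup_{i\in V_j}(t_i+\mathbb Z)$ that is at most $t_j$. We call $a$ the \emph{anchor} of $j$, and put $p'=t'_a+h$. If $p=t_j$, let $t'_j=p'$. Otherwise, choose $t'_j$ strictly between $p'$ and the next point of $T_j$. In the latter case, for all $i<j$,
\begin{equation}\label{eq:hug}
\begin{aligned}
\cl{t'_j-t'_i}&=2\lfloor p'-t'_i\rfloor+1,\\
\cl{t_j-t_i}&\ge2\lfloor p-t_i\rfloor+1 .
\end{aligned}
\end{equation}
The second line is an equality if $i\in V_j$, since then $t_i+\mathbb Z$ does not meet $(p,t_j]$.

By 1) for earlier indices, we have $\cl{p'-t'_i}=\cl{p-t_i}$ whenever $i\ge a$ or $i\in V_j$. Indeed, $a<i$ implies $a\in V_i$, while $i<a$ and $i\in V_j$ imply $i\in V_a$. This proves 1) for $j$, directly if $p=t_j$ and by (\ref{eq:hug}) otherwise.

For 2), we may assume $i\notin V_j$. As $j$ is early, only the first hypothesis of 2) can hold. If $i<a$, the pair $(i,a)$ inherits this hypothesis. So $\cl{p'-t'_i}\le\cl{p-t_i}$ in all cases. Again the claim follows directly or by (\ref{eq:hug}).

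For 3), if $t'_j-t'_i\in\mathbb Z$, then $t'_j\in T_j$, so $t'_j=t'_a+h$ and $t_j=t_a+h$. Now $t'_a-t'_i\in\mathbb Z$, and by induction it equals $t_a-t_i$.

If $j$ is late, reverse the order of the reals: take the smallest point $p\ge t_j$, and put $t'_j$ at $p'$ or between $p'$ and the preceding point of $T_j$. The argument is symmetric.

We next construct $\widehat V$. Say that $i$ \emph{represents} the points of $t'_i+\mathbb Z$. The set $\widehat V_j$ will consist of $V_j$ and, for each $a\in V_j$, one representative of each of the two neighbors of $t'_a$ in $T_j$. Start with $\widehat V_1=\{0\}$. The representatives needed for $\widehat V_{j+1}$ can be chosen in $\widehat V_j\cup\{j\}$, for the following reasons.
\begin{itemize}
\item For $a\in V_j$, a neighbor of $t'_a$ in $T_{j+1}$ is an old neighbor or is represented by $j$.
\item If $a$ is the anchor of $j$, each neighbor of $t'_j$ in $T_{j+1}$ is an integer translate of $t'_a$ or of an old neighbor of $t'_a$.
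\end{itemize}
Thus $\widehat V$ is a memory of size $3m$.

Finally, we prove 4) by induction on $j$. By the induction hypothesis, the map $t'_i+h\mapsto s_i+h$, for $i<j$ and $h\in\mathbb Z$, is well defined and strictly increasing on $T_j$. The point $t'_j$ either equals a point of $T_j$ represented in $\widehat V_j$, or lies strictly between two consecutive points of $T_j$ that are both represented in $\widehat V_j$. The hypothesis of 4) places $s_j$ in the same way relative to the images of these points. Hence $s_j$ compares with every $s_i+h$ as $t'_j$ compares with $t'_i+h$.
\end{IEEEproof}

\subsection{Correctness of the Algorithm}

\begin{theorem}\label{th:alg}
Algorithm~\ref{alg:main} is correct. That is, for every TA $\cS$ and every $D$-tame TA $\cN$, with $K$ as in (\ref{eq:K}),
\[
\Obs(\cS)\subseteq\Obs(\cN)\iff\Tr_K(\cS)\subseteq\Tr_K(\cN).
\]
\end{theorem}
\begin{IEEEproof}
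Assume the left side, and take a run of $\cS^K$. Removing the probes and timers gives a run of $\cS$. Take a run of $\cN$ with the same observation. Reinsert the probes and timer operations at the same times and in the same order, merging them with the hidden transitions according to time. The timers do not interact with the clocks of $\cN$, so this is a run of $\cN^K$ with the same observation as the given run of $\cS^K$.

Now assume the right side. Let $\tau_0,\ldots,\tau_n$ be a run of $\cS$ with observation $\omega$ and visible positions $q_0<\cdots<q_N$. Let $E^{\lo}$ and $E^{\up}$ be given by Lemma~\ref{lem:transfer} for $\omega$.

\emph{Step 1: retiming.}
For $v\in[1:n]$, let $V_v$ consist of $0$, of $v-1$, of the last reset before $v$ of each clock of $\cS$, and of the last $W$ visible positions before $v$ (all of them if there are fewer). This is a memory of size $K/3$.

Let $o(v)$ be the largest $j$ with $q_j\le v$. Declare $v$ late if $E^{\up}$ contains an interval with right end $o(v)$ and more than $W$ elements. Declare it early otherwise. Apply Lemma~\ref{lem:retime} to $\tau$, obtaining $\tau'$ and $\widehat V$. By part 1) of that lemma, $\tau'$ is a run of $\cS$ along the same path.

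We check that part 2) applies to the intervals of $E^{\up}$ and $E^{\lo}$. Let $q_i<v\le q_j$ and $q_i\notin V_v$. Then $i+W\le o(v)\le j$.
\begin{itemize}
\item If $[i:j]\in E^{\up}$, then $[i:o(v)]\in E^{\up}$, so $v$ is late.
\item If $[i:j]\in E^{\lo}$, then $v$ is early. Otherwise $[o(v)-W:o(v)]$ would belong to both sets and have $W+1$ elements.
\end{itemize}
By parts 1)--3) of Lemma~\ref{lem:retime}, the numbers $\tau'_{q_i}$ therefore satisfy conditions (a)--(d) of Lemma~\ref{lem:transfer}.

\emph{Step 2: recording the run with timers.}
We extend $\tau'$ to a run of $\cS^K$. Each position $v\ge1$ receives a \emph{main step}. If $v$ is visible, this is its own transition. If $v$ is hidden, it is a probe taken immediately after that transition, at the same time.

We maintain an injective assignment of timers to the elements of $\widehat V_v$. Initially $z_1$ is assigned to position $0$. If $v\in\widehat V_{v+1}$, main step $v$ restarts a timer that is not assigned to any other element of $\widehat V_{v+1}$, and assigns it to $v$. Such a timer exists because $|\widehat V_{v+1}|\le K$. Main steps restart no other timers. In addition, whenever some timers reach $1$, we insert a probe that restarts exactly those timers, before any main step at that time. We call this probe a \emph{wrap}.

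Let $\xi\in\Tr_K(\cS)$ be the resulting untimed word. By assumption, some run of $\cN^K$ produces $\xi$. Let $s_v$ be the time of main step $v$ in that run, and put $s_0=0$.

Take $r\in\widehat V_v$. The timer assigned to $r$ is started at step $r$. Until step $v$, it is restarted only by wraps, each time at value exactly $1$. The word $\xi$ determines the number $h$ of these wraps and the reading $u\in\{0,1,2\}$ of the timer at step $v$. Hence
\[
\cl{s_v-s_r}=2h+u=\cl{\tau'_v-\tau'_r}.
\]
By part 4) of Lemma~\ref{lem:retime}, $\cl{s_v-s_r}=\cl{\tau'_v-\tau'_r}$ for all $r<v$.

\emph{Step 3: transfer.}
It follows that the numbers $s_{q_i}$ also satisfy (a)--(d). They are the timestamps of an observation of $\cN$ with the same events as $\omega$. Lemma~\ref{lem:transfer} gives $\omega\in\Obs(\cN)$.
\end{IEEEproof}

\begin{remark}
The two region automata have size exponential in a polynomial of $K$ and the input size, and inclusion of finite automata is decidable in polynomial space. For fixed $D$ and constants written in unary, the problem is therefore in EXPSPACE. The decidable classes of Corollaries~\ref{cor:ops} and~\ref{cor:mixed} have $D=1$. We do not claim that the value of $K$ is optimal.
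\end{remark}

\begin{example}
Let $\cS$ accept $(a,t_1)(b,t_2)(c,t_3)$ when $t_3-t_1\ge1$. Let $\cN$ accept it when $t_2-t_1\ge1$ or $t_3-t_2\ge1$. Then $\cN$ is tame. Rounding a secret observation to integers with any common threshold gives an observation of $\cN$, so the verification method of \cite{deng} for discrete-time intruders finds no violation. However, $(a,0)(b,\frac12)(c,1)$ reveals the secret. One timer detects this: restarted at $a$, it is strictly between $0$ and $1$ at $b$, and equal to $1$ at $c$.
\end{example}

\section{Undecidability beyond Tame Automata}

In this section, we show that any automaton that is not tame can be used to compare real numbers in both directions, and that such comparisons can verify the computation of a queue machine.

Fix a modular class $\mathbb X$ and an automaton $\cB\in\mathbb X$ that is not tame. At least one of the following holds, and we fix one that does.
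\begin{itemize}
\item \emph{Case A:} both upper and lower links have unbounded span.
\item \emph{Case B:} both upper and lower chains have unbounded depth.
\end{itemize}
The same case holds for $\cB^\circ$, since links and chains of $\cB$ persist there. We allow rational constants during the construction and multiply all constants by a common denominator at the end.

We use timed words divided into \emph{blocks} $0,\ldots,h+1$ of $p$ events each, where $h\ge2$ is even. Each block $s$ has a real \emph{value} $\val(s)$. A timed word is \emph{admissible} if $\val(2k-1)<\val(2k)$ for all $k\in[1:h/2]$ and the following holds.
\begin{itemize}
\item In Case A, all events of block $s$ occur at time $\val(s)$. The values increase strictly, and the first and last increases are at least $1$. We put $\delta(s,s')=\val(s')-\val(s)-1$.
\item In Case B, all values lie in $(0,\eta)$, for a rational $\eta<1$. The $k$-th event of the word occurs at time $k$ if it is the first of its block $s$, and at time $k+\val(s)$ otherwise. We put $\delta(s,s')=\val(s')-\val(s)$.
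\end{itemize}
For fixed $p$ and $\eta$, a window automaton can check admissibility.

\begin{lemma}\label{lem:compare}
For suitable $p$ and $\eta$, there are instances $\cB^{\lo}$ and $\cB^{\up}$ of $\cB^\circ$ with the following property. On an admissible word whose event names mark two blocks $1\le s<s'\le h$:
\begin{itemize}
\item $\cB^{\lo}$ accepts if $\delta(s,s')>0$, and only if $\delta(s,s')\ge0$;
\item $\cB^{\up}$ accepts if $\delta(s,s')<0$, and only if $\delta(s,s')\le0$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The \emph{count} of a position is the number of observable events up to and including it. A \emph{pumping family} is a sequence of paths $\pi_0,\pi_1,\ldots$ of $\cB^\circ$, each with two distinguished positions. In $\pi_n$, these have counts $\alpha$ and $\alpha+\beta+qn$, and the second is followed by $\gamma$ observable events. Here $\alpha,\beta,\gamma$ and $q\ge1$ are constants.

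Let $p$ be even and large compared with these constants. Let $c_1<c_2$ be multiples of $p/2$ strictly between $0$ and $(h+2)p$. Take $n=\lfloor(c_2-c_1-\beta)/q\rfloor$ and add padding loops at both ends of $\pi_n$. We obtain a path with $(h+2)p$ observable events whose distinguished counts differ from $c_1$ and $c_2$ by less than $q$. Either of the two can be made exact. Thus we can place each distinguished position near the middle of a prescribed block. If one of them is hidden, we can instead place that one between two prescribed consecutive blocks.

\emph{Case A.}
Both instances guess one atom occurrence, set its constant to $1$ and delete all other atoms. Their finite control checks the following.
\begin{itemize}
\item For $\cB^{\lo}$, the operator is in $\{>,\ge,=\}$, the reset is not before the first event of block $s$, and the test is not after the last event of block $s'$.
\item For $\cB^{\up}$, the operator is in $\{<,\le,=\}$, the reset is not after the last event of block $s$, and the test is not before the first event of block $s'$.
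\end{itemize}
The ``only if'' claims follow immediately.

For the converse, take a link of the required kind whose span exceeds the number of locations. It passes over a cycle containing an observable event. Repeating this cycle gives a pumping family, with the reset and the test as distinguished positions. If the atom is an inequality, place them inside blocks $s$ and $s'$. The strict inequality on $\delta(s,s')$ then makes the atom true.

If the atom is an equality, one of its ends is hidden, because it is not exempt. Suppose that the test is hidden. Let $g\le h$ be the last block with $\val(g)\le\val(s)+1$. Then $g\ge s$ and $\val(g+1)\ge\val(s)+1$. Place the reset inside block $s$, and place the test between blocks $g$ and $g+1$, at time $\val(s)+1$. If $\delta(s,s')>0$, then $g<s'$. If $\delta(s,s')<0$, then $g\ge s'$. These are the conditions checked by $\cB^{\lo}$ and $\cB^{\up}$, respectively. If only the reset is hidden, argue symmetrically: place the test inside block $s'$, and place the reset between two blocks at time $\val(s')-1$.

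\emph{Case B.}
Take a chain of the required kind and of large depth. Remove its first and last arcs, so that both ends become hidden. Using order arcs, extend it to start at the next visible position after its start and to end at the last visible position before its end. Then remove closed subwalks. At most four stations are lost. Hence the depth is also unbounded among chains of this kind that join two observable events and whose last arc is an order arc.

The paths annotated with such a chain and a set of stations form a regular language, as in Proposition~\ref{prop:effective}. This language therefore contains words $uv^{n+1}w$, for all $n\ge0$, in which $v$ contains a station. The factor $v$ contains neither end of the chain and lies between the two ends. We obtain a pumping family whose distinguished positions are these ends.

No link of the chain passes over two full copies of $v$. So there is a number $G\ge1$, valid for both kinds, such that the links of these chains have their ends at most $G$ positions apart, and these paths have at most $G$ consecutive hidden transitions. Put $\eta=1/(G+1)$.

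On such a path, including any added padding, define \emph{nominal times} $\nu$ as follows. Position $0$ has nominal time $0$, and the $k$-th observable event has nominal time $k$. Order arcs used by the chain have nominal duration $0$. Between consecutive visible positions, the unit of time is shared equally among the remaining order arcs. There is at least one remaining arc, because the ends of the chain are separated by a station. Each has nominal duration at least $\eta$.

The instance allows just these annotated paths. It checks that the two ends of the chain lie in the two marked blocks, and that neither is the first event of its block. It keeps only the atoms used by the chain, and sets each constant to the nominal duration of its link. This duration takes finitely many values and depends on a bounded window of the annotated path, so a finite control can guess and verify it.

For a timing $\tau$, let $\theta_v=\tau_v-\nu_v$ be the \emph{offset} of position $v$. An arc $v\to v'$ of the chain requires $\theta_{v'}\le\theta_v$, $\theta_{v'}<\theta_v$ or $\theta_{v'}=\theta_v$, according to its operator. The offsets of the two ends are the values of their blocks. A lower chain leads from block $s'$ to block $s$, and an upper chain from $s$ to $s'$. This proves the ``only if'' claims.

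Conversely, suppose that the offset at the start of the chain exceeds the offset at its end. Choose the inner offsets to be constant along equalities and strictly decreasing along all other arcs. This is possible because the last arc is not an equality. Give offset $0$ to all other hidden positions. Every arc of the chain is now satisfied. So is every other order arc, since its nominal duration is at least $\eta$ and all offsets lie in $[0,\eta)$. Hence the word is accepted.
\end{IEEEproof}

\begin{theorem}\label{th:undec}
If a modular class $\mathbb X$ contains an automaton that is not tame, then $\mathrm{CLTO}(\mathbb X)$ is undecidable, even when $\cS$ is a window automaton.
\end{theorem}
\begin{IEEEproof}
Consider words of \emph{writes} $!a$ and \emph{reads} $?a$, where $a$ ranges over a finite alphabet. Number the writes of a word $X_1,X_2,\ldots$ and its reads $Y_1,Y_2,\ldots$. The word is \emph{valid} if, for every read $Y_k$, the write $X_k$ exists, precedes $Y_k$ and has the same letter. It is undecidable whether a given finite automaton $H$ accepts a valid word, since this is control-state reachability for a machine with one FIFO queue \cite{bz}. By appending a write, we may assume that every word accepted by $H$ ends with a write.

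Encode the $k$-th operation of a word by blocks $2k-1$ and $2k$, with all their events labeled by that operation. Blocks $0$ and $h+1$ carry a dummy label. For an operation $Z$, let $Z^-$ and $Z^+$ be its first and second blocks. Let $\cS$ be a window automaton accepting the admissible encodings of the words accepted by $H$.

For a write $X$ and a read $Y$, define two relations.
\begin{itemize}
\item $P(X,Y)$: $X$ precedes $Y$, and $\cB^{\lo}$ accepts when $X^-$ and $Y^+$ are marked.
\item $Q(X,Y)$: either $Y$ precedes $X$, or $X$ precedes $Y$ and $\cB^{\up}$ accepts when $X^+$ and $Y^-$ are marked.
\end{itemize}
On an admissible word, at least one of them holds. Indeed, if $X$ precedes $Y$ and $P(X,Y)$ fails, then $\delta(X^+,Y^-)<\delta(X^-,Y^+)\le0$, so $Q(X,Y)$ holds by Lemma~\ref{lem:compare}.

Let $\cN$ accept when one of the following errors occurs, for some $i$ and $j$ such that the operations mentioned exist:
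\begin{itemize}
\item[(E1)] $Q(X_1,Y_1)$ or $P(X_2,Y_1)$;
\item[(E2)] $P(X_i,Y_j)$ and $Q(X_{i+1},Y_{j+1})$;
\item[(E3)] $Q(X_i,Y_j)$ and $P(X_{i+1},Y_{j+1})$;
\item[(E4)] $P(X_i,Y_j)$ and $Q(X_{i+1},Y_j)$, where $X_i$ and $Y_j$ have different letters.
\end{itemize}
Split each error according to the two alternatives in $Q$. Each resulting case is the product of at most two automata from Lemma~\ref{lem:compare} and a clockless automaton that checks the marks, followed by a renaming that erases the marks. Hence $\cN\in\mathbb X$, and $\cN$ is computable from $H$.

Suppose that some observation of $\cS$ has no error. We show by induction that, for every read $Y_k$, the writes $X_k$ and $X_{k+1}$ exist and
\[
P(X_k,Y_k)\quad\text{and}\quad Q(X_{k+1},Y_k).
\]
The write $X_k$ exists, by the assumption on $H$ if $k=1$ and by induction otherwise. The relation $Q(X_k,Y_k)$ would give (E1) or (E2), so $P(X_k,Y_k)$ holds. Thus $X_k$ precedes $Y_k$. Since the word ends with a write, $X_{k+1}$ exists. The relation $P(X_{k+1},Y_k)$ would give (E1) or (E3), so $Q(X_{k+1},Y_k)$ holds. This completes the induction. As (E4) does not occur, $X_k$ and $Y_k$ have the same letter. The encoded word is therefore valid.

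Conversely, suppose that $H$ accepts a valid word. We choose admissible values with the following property: whenever $X_i$ precedes $Y_j$, the value of $\delta$ on any block of $X_i$ and any block of $Y_j$ is positive if $i\le j$ and negative if $i>j$.

In Case B, give the blocks $X_k^-,X_k^+,Y_k^-,Y_k^+$ the values $4k\zeta$, $(4k+1)\zeta$, $(4k+2)\zeta$, $(4k+3)\zeta$, and give the dummy blocks the value $\zeta$, for a small $\zeta>0$.

In Case A, first choose strictly increasing times $T\ge1$ for the operations, with $T(Y_k)=T(X_k)+1$. This can be done from left to right, keeping the current time below $T(X)+1$ for every unread write $X$. A write is placed sufficiently soon after the preceding operation, and a read is placed at its prescribed time. Then give the two blocks of a write the values $T$ and $T+\zeta$, and those of a read the values $T+2\zeta$ and $T+3\zeta$, for a small $\zeta>0$. Put the dummy blocks at time $0$ and at time $\val(h)+1$.

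With these values, $P(X_i,Y_j)$ implies $i\le j$, and $Q(X_i,Y_j)$ implies $i>j$. When $Y_j$ precedes $X_i$, the latter follows from validity. None of (E1)--(E4) can occur, so this observation of $\cS$ is not an observation of $\cN$.

Thus CLTO fails if and only if $H$ accepts a valid word.
\end{IEEEproof}

\section{Conclusion}

For modular classes of timed automata and arbitrary secret behavior, opacity is undecidable exactly when lower and upper bounds both have unbounded span, or both have unbounded depth, in some member of the class. The condition can be tested on a given automaton. When neither obstruction occurs, finitely many restartable digital timers decide opacity against an exact intruder, even if the two mechanisms carry opposite bounds.

The exact complexity of CLTO for tame automata remains open. It would also be useful to extend the criterion to infinite runs, and to refine it for classes that fix the constants or the number of clocks.

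\end{document}
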